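# A Sharp Budget Threshold for Adaptive Thompson Sampling from High-Dimensional Squared Exponential Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling with a Gaussian process must maximize a sample path of which it can draw only finitely many values. Adaptive Candidate Thompson Sampling (ACTS) improves this step by letting later draws depend on earlier ones. We determine how much such dependence can achieve.

Take the squared exponential prior on $[0,1]^d$ with comparable lengthscales $\ell_i$, put $\Lambda=\sum_i 1/(12\ell_i^2)$, and suppose $1\ll\Lambda\ll d$. Allow $M$ adaptive draws of arbitrary linear functionals, with unlimited computation. We prove a sharp threshold at $\log M=\Lambda\log(d/\Lambda)$. Below it, every policy misses the maximum by $\Omega(\sqrt{d/\log\Lambda})$ in expectation. Above it, drawing derivatives at one point misses by at most $\sqrt d\,e^{-\Omega(\Lambda)}+o(1)$. We also find the squared optimal value, up to $o(d)$, at all superpolynomial budgets below the threshold. The main tool is an asymptotically sharp bound on the volume of the region that $M$ draws can explain.

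## 1 INTRODUCTION

Thompson sampling (TS) is a standard acquisition rule in high-dimensional Bayesian optimization (BO). It draws a function from a Gaussian process (GP) and evaluates the objective at that function's maximizer. Exact implementations draw the function only on a finite candidate set, and in high dimensions the best candidate can be far below the maximum.

Fan and Pleiss (2026) observed that the candidates may depend on the sample itself. Their method, ACTS, draws a gradient and then places candidates in the cone it indicates. They prove a consistency theorem without a rate, and suggest repeating the gradient step as an extension. This leaves open what the best adaptive scheme achieves with a given number of draws.

We answer this question asymptotically for the squared exponential prior, whose kernel their experiments use. We compare all adaptive policies with the higher-order analogue of the ACTS gradient draw, which draws every derivative of order at most $p$ at the centre of the domain. Suppose $1\ll p\ll d$ and the lengthscales lie between $e^{-d}$ and $O(\sqrt{d/p})$. Then no policy with the same budget beats this one by more than $o(d)$ in squared value. For comparable lengthscales, the order needed to reach the maximum is asymptotically
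$$\Lambda=\sum_{i=1}^d\frac1{12\ell_i^2},$$
the mean squared distance to the centre of the cube in lengthscale units.

The bounds assume no noise, stability or computational restriction. In the same regime, they show that the best one-gradient candidate policy can be improved by a factor of $(1+o(1))\sqrt{e\log p}$ and no more.

## 2 BACKGROUND

**The Prior.** We centre the cube and divide each coordinate by its lengthscale. Then $f$ is a centred GP with kernel $e^{-|x-y|^2/2}$, and the domain is $\mathcal X=\prod_i[-\frac1{2\ell_i},\frac1{2\ell_i}]$. With independent standard Gaussians $\xi_n$ indexed by multi-indices,
$$f(x)=\sum_n\xi_n\varphi_n(x),\qquad \varphi_n(x)=e^{-|x|^2/2}\frac{x^n}{\sqrt{n!}}.$$
The feature vector $\varphi(x)$ has norm one and is the tensor product of the feature vectors of the coordinates. We write $B_R$ for the centred ball of radius $R$.

**Adaptive Policies.** A *draw* returns $\sum_n b_n\xi_n$ for a square-summable vector $b$. A candidate value costs one draw and a gradient costs $d$. A *policy* makes $M$ draws and outputs $\hat x\in\mathcal X$. Each choice is a measurable function of the earlier answers and an independent random seed. We study
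$$V_M=\sup_{\text{policies}}\mathbb E f(\hat x),\qquad V_\infty=\mathbb E\max_{\mathcal X}f.$$
If $P$ is the orthogonal projection onto the vectors drawn, the conditional variance at $x$ is $1-v_P(x)$. We call $v_P(x)=\|P\varphi(x)\|^2$ the *explained variance*.

**Lower Bounds for BO.** Grünewälder et al. (2010) bound noise-free Bayesian regret in the worst case over Hölder kernels. Wüthrich et al. (2021), the closest work in aim, treat domains too large to explore. Their lower bound uses independent arms, and they note that it leaves open polynomial scaling in the dimension for particular covariances. The bounds of Scarlett et al. (2017) and Iwazaki (2026) concern worst-case functions and rely on observation noise.

**High-Dimensional Gaussian Landscapes.** Maxima of closely related fields are known from spin glass theory (Auffinger et al., 2013; Subag, 2017). Our formula for $V_\infty$ is the one their Kac–Rice method predicts. Huang and Sellke (2022) prove barriers for stable algorithms, and Benning and Döring (2026) analyze a fixed number of steps of gradient span algorithms. Zhou and Suzuki (2026) use adaptive linear measurements of purpose-built Gaussian fields to prove sampling lower bounds. The link between about $d^p$ observations and degree $p$ is familiar from kernel regression with random designs (Ghorbani et al., 2021). Our task is to show that no adaptive design does better.

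**Concentration in Fock Space.** The vectors $\varphi(x)$ are coherent states. Nicola and Tilli (2022) determined how much of one Fock space function a set of given volume can hold. Nicola et al. (2025) and Abreu (2026) study orthonormal systems in one complex variable. Theorem 3 below is a related statement on the real slice, with dimension and rank both growing.

## 3 THE BUDGET THRESHOLD

**Intuition.** The derivatives of order at most $p$ at the origin determine the $\binom{d+p}{p}$ coefficients $\xi_n$ with $|n|\le p$, and conversely. They explain variance
$$\sum_{|n|\le p}\varphi_n(x)^2=\Pr\big(\mathrm{Poisson}(|x|^2)\le p\big).\tag{1}$$
They therefore reveal the path on essentially $A_p=\mathcal X\cap B_{\sqrt p}$. Most of the cube lies near radius $\sqrt\Lambda$, so Algorithm 1 should succeed once $p$ passes $\Lambda$.

> **Algorithm 1** (order $p$)
> 1. Draw all derivatives of $f$ of order at most $p$ at the centre of $\mathcal X$.
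> 2. Form the conditional mean $\mu(x)=\sum_{|n|\le p}\xi_n\varphi_n(x)$.
> 3. Return a maximizer of $\mu$ over $\mathcal X$.

Our first result says that no policy succeeds at a smaller exponent. Formal statements are in Appendix A.

**Theorem 1 (Informal).** *Let the lengthscales be comparable and $1\ll\Lambda\ll d$. If $\log M\le(1-\varepsilon)\Lambda\log(d/\Lambda)$, then $V_\infty-V_M\ge c\sqrt{d/\log\Lambda}$. If $\log M\ge(1+\varepsilon)\Lambda\log(d/\Lambda)$, then $V_\infty-V_M\le\sqrt d\,e^{-c\Lambda}+o(1)$.*

When $\Lambda\gg\log d$, the gap diverges on one side of the threshold and vanishes on the other. For dimension-scaled lengthscales $\ell_i=\sqrt d/R$, with $R\to\infty$ and $R=d^{o(1)}$, the threshold is $M=d^{(1+o(1))R^2/12}$.

**The Value of a Budget.** The threshold follows from a formula for $V_M$.

**Theorem 2 (Informal).** *Let $1\ll p\ll d$, $M=\binom{d+p}p$ and $e^{-d}\le\ell_i=O(\sqrt{d/p})$. Then*
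$$V_M^2=2\log\operatorname{vol}(A_p)+d\log\frac{d\log p}{2\pi}+o(d),$$
*and Algorithm 1 attains this value.*

If $\max_i\ell_i=o(\sqrt{d/p})$, the boundary plays no role, and Lemma 3 gives
$$V_M^2/d=\log p+\log\log p+1+o(1).$$
This precision is what the threshold requires. Multiplying $\log M$ by a constant changes $V_M$ only by a factor $1+O(1/\log p)$, so even the exact leading constant of $V_M$ would not locate it.

**The Explained Region.** A policy might spread its draws over many locations, or choose functionals suited to the shape of the cube. Neither enlarges the explained region on the exponential scale.

**Theorem 3 (Informal).** *In the setting of Theorem 2, the subset of $\mathcal X$ on which any $M$ draws explain a fixed positive fraction of the variance has volume at most $e^{o(d)}\operatorname{vol}(A_p)$.*

Adaptivity could still help by steering this region toward high values. We exclude this with a martingale argument. The conditional mean at a point can become large only if much variance is explained there, and almost all of its ascent still carries the usual Gaussian cost.

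**Compatibility with Data.** The upper bound in Theorem 2 also holds for the posterior given any data set, with $f(\hat x)$ replaced by its excess over the posterior mean. It does not depend on the number of observations.

## 4 COMPARISON WITH EXISTING POLICIES

**Fixed Candidates.** The best of $M$ fixed candidates has expected value at most $\sqrt{2\log M}$. In the setting of Theorem 1 we have $V_\infty^2\sim d\log\Lambda$, so approaching the maximum this way needs $\log M\ge(\frac12-o(1))d\log\Lambda$. The threshold, in contrast, has $\log M=o(d)$.

**One Gradient.** Let $G_M$ be the best value among policies that draw one gradient at a fixed point, choose $M$ candidates from it by any rule, and return the best candidate. On the prior, this class contains ACTS with any base policy or trust region.

**Proposition 1.** *In the setting of Theorem 2, $G_M\sim\sqrt{d/e}$, and a single point in the ACTS cone at the centre attains this asymptotically. Hence $V_M/G_M\sim\sqrt{e\log p}$.*

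**Repeated Gradients.** Each further gradient costs $d$ draws. Theorems 1 and 2 therefore cover the autoregressive extension proposed by Fan and Pleiss, including restarts, line searches and Hessians.

**The Outer BO Loop.** If the objective is drawn from the prior, a whole BO run is itself a policy. Under the assumptions of Theorem 1, every acquisition rule has expected simple regret at least $c\sqrt{d/\log\Lambda}$ after $\exp((1-\varepsilon)\Lambda\log(d/\Lambda))$ evaluations. This limits any quantitative version of the ACTS consistency theorem.

## 5 DISCUSSION

For the priors and budgets studied here, the value of a budget is set by the volume it can explain, and derivatives at one point explain asymptotically the largest volume. One batch of draws followed by maximization of the conditional mean is optimal to the precision of Theorem 2.

**Limitations and Extensions.** The results are asymptotic, and their error terms decay too slowly to predict performance at $M=10^4$. They do not treat small $\Lambda$, or $\Lambda$ of order $d$, or other kernels. We count draws and make no claim that step 3 of Algorithm 1 is efficient. For posteriors we prove only the upper bound on the gain. Finally, our criterion is the value reached on an exact sample path. Samplers that approximate the GP, or that target the law of the maximizer without a path, fall outside the model.

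## A FORMAL STATEMENTS

All limits are along sequences with $d\to\infty$. Fix $K\ge1$. We use two assumptions:

> **A1.** $p$ is an integer with $p\to\infty$ and $p/d\to0$, and $M=\binom{d+p}{p}$.
>
> **A2.** $e^{-d}\le\ell_i\le K\sqrt{d/p}$ for all $i$.

Under A1, $\log M\sim p\log(d/p)=o(d)$. Write
$$L=\log p,\qquad \Gamma(w)=2\log w+d\log\frac{dL}{2\pi}.$$
Under A2, $A_p$ lies between the centred cube of side $K^{-1}\sqrt{p/d}$ and the ball $B_{\sqrt p}$. Hence $\Gamma(\operatorname{vol}A_p)\sim dL$.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Suppose $\max_i\ell_i\le K\min_i\ell_i$, $\Lambda\to\infty$ and $\Lambda/d\to0$. There is $c=c(\varepsilon,K)>0$ such that, for large $d$:*

1. *If $\log M\le(1-\varepsilon)\Lambda\log(d/\Lambda)$, then $V_\infty-V_M\ge c\sqrt{d/\log\Lambda}$.*
2. *If $\log M\ge(1+\varepsilon)\Lambda\log(d/\Lambda)$, then Algorithm 1 of a suitable order uses at most $M$ draws and has $V_\infty-\mathbb Ef(\hat x)\le\sqrt d\,e^{-c\Lambda}+o(1)$.*

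**Theorem 2.** *Under A1–A2, $V_M^2=\Gamma(\operatorname{vol}A_p)+o(d)$. Algorithm 1 attains this value up to the error term. So does maximizing the posterior mean after $M$ suitable preselected evaluations with independent $\mathcal N(0,1)$ noise.*

*For a sample from the posterior given finitely many observations with Gaussian noise, every policy with $M$ draws has expected excess over the posterior mean at most $V_M$.*

**Theorem 3.** *Assume A1 and the upper bound in A2. For each $\varepsilon>0$ there is $C_\varepsilon>0$ such that, for large $d$, every orthogonal projection $P$ of rank at most $M$ and every $\delta\in(0,1]$ satisfy*
$$\operatorname{vol}\{x\in\mathcal X:v_P(x)\ge\delta\}\le e^{\varepsilon d}\,\delta^{-C_\varepsilon d/p}\operatorname{vol}A_p.$$
*Conversely, the projection of Algorithm 1 has $v_P\ge1-p^{-1/3}$ on a subset of $\mathcal X$ of volume $e^{-o(d)}\operatorname{vol}A_p$.*

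We prove the theorems in reverse order. Constants may depend on $K$. We use the following known facts, of which the first three are in Adler and Taylor (2007).

- **F1 (Dudley).** Suppose a centred GP on a subset of $B_R$ has standard deviations at most $\sigma\le1\le R$ and $L^2$ increments at most $3|x-y|$. Then its expected supremum is at most $C\sigma\sqrt{d\log(2R/\sigma)}$.
- **F2 (Sudakov–Fernique).** If one centred GP has $L^2$ increments at least those of another, its expected supremum is at least as large.
- **F3 (Gaussian concentration).** If all variances are at most one, the supremum deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$.
- **F4 (Lieb and Thirring, 1976).** For positive semidefinite matrices and $\alpha\ge1$, $\operatorname{tr}(D^{1/2}GD^{1/2})^\alpha\le\operatorname{tr}(D^\alpha G^\alpha)$.
- **F5 (Davis, 1976; Carlen and Krée, 1991).** There is an absolute $C_0$ such that continuous martingales started at zero satisfy $\mathbb E|N_T|^{2q}\le(C_0q)^q\,\mathbb E\langle N\rangle_T^q$ for all $q\ge1$.

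## B VOLUME OF THE EXPLAINED REGION

We show that a large set supports a mixture of feature vectors with high entropy. No subspace of small dimension can capture such a mixture.

A *state* is a positive semidefinite operator of finite rank and trace one. For $\alpha>1$, its Rényi entropy is $H_\alpha(\rho)=(1-\alpha)^{-1}\log\operatorname{tr}\rho^\alpha$. The first lemma follows an argument of King (2003).

**Lemma 1.** *Let $a_j$ be finitely many unit vectors, $w_j$ probability weights, and $\sigma_j$ states with $H_\alpha(\sigma_j)\ge H$. Then*
$$H_\alpha\Big(\sum_jw_j\,a_ja_j^\top\otimes\sigma_j\Big)\ge H+H_\alpha\Big(\sum_jw_j\,a_ja_j^\top\Big).$$

*Proof.* Put $G_{ij}=\sqrt{w_iw_j}\langle a_i,a_j\rangle$ and $D=\bigoplus_j\sigma_j$. The state $\rho$ on the left is $TT^\top$, where $T(e_j\otimes y)=\sqrt{w_j}\,a_j\otimes\sigma_j^{1/2}y$. Since $T^\top T=D^{1/2}(G\otimes I)D^{1/2}$, F4 gives
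$$\operatorname{tr}\rho^\alpha\le\sum_j(G^\alpha)_{jj}\operatorname{tr}\sigma_j^\alpha\le e^{(1-\alpha)H}\operatorname{tr}G^\alpha.$$
The matrix $G$ has the same nonzero eigenvalues as $\sum_jw_ja_ja_j^\top$. ∎

The next lemma is the central estimate, and holds for every $d$ and $M$. Its induction over slices is in the spirit of combinatorial dimension bounds such as those of Mendelson and Vershynin (2003).

**Lemma 2.** *Fix $\varepsilon\in(0,1/4]$. There is $\beta_0(\varepsilon)$ such that the following holds for $\beta\ge\beta_0(\varepsilon)$ and $\gamma=\beta\log\beta$. For every box $\mathcal X=\prod_i[-w_i/2,w_i/2]$, orthogonal projection $P$ of rank at most $M$, and $\delta\in(0,1]$,*
$$\operatorname{vol}\{x\in\mathcal X:v_P(x)\ge\delta\}\le M^\beta\delta^{-\beta-\gamma/\varepsilon}\prod_{i=1}^d\Big(\frac{2\varepsilon}{\sqrt\gamma}+\frac{J_i}{(1-\varepsilon)^{3/2}}\Big),$$
*where $J_i=\int_{-w_i/2}^{w_i/2}e^{-\gamma t^2}dt$.*

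*Proof.* Set $\alpha=1+\varepsilon/\log\beta$ and $h=\varepsilon/\sqrt\gamma\le1$. For a finite nonempty set $A$, let $H(A)$ be the largest entropy $H_\alpha$ of a mixture of the states $\varphi(x)\varphi(x)^\top$, $x\in A$.

*Step 1: one coordinate.* The equal mixture of two points at distance $t$ has eigenvalues $\lambda$ and $1-\lambda$, where $\lambda=(1-e^{-t^2/2})/2$. Its entropy increases with $t$.

Suppose $t^2\le\beta^{\varepsilon-1}$. Then $\lambda^{\alpha-1}\le e^{-\varepsilon(1-\varepsilon)}$, and $\lambda\ge(1-\varepsilon)t^2/4$ for large $\beta$. Using $-\log y\ge1-y$ and $(1-\lambda)^\alpha\le1-\lambda$, the entropy is at least
$$\frac{\lambda(1-\lambda^{\alpha-1})}{\alpha-1}\ge(1-\varepsilon)^2\lambda\log\beta\ge(1-\varepsilon)^3\,\frac{t^2}4\log\beta.$$

Now take any $j$ points of a translate of $h\mathbb Z$. Their diameter is at least $(j-1)h$. Their Gram matrix has row sums at most $\sum_{k\in\mathbb Z}e^{-k^2h^2/2}\le4/h$, so their equal mixture has entropy at least $\log(jh/4)$. Hence they support a mixture of entropy at least
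$$\eta_j=\max\Big\{\tfrac14(1-\varepsilon)^3\min\{(j-1)^2h^2,\beta^{\varepsilon-1}\}\log\beta,\ \ \log\frac{jh}4\Big\}.$$

Let $Z_i=\sum_{1\le j\le1+w_i/h}e^{-\beta\eta_j}$. We use the first entry of the maximum for $j\le8/h$ and the second otherwise. This gives
$$Z_i\le\sum_{0\le k\le w_i/h}e^{-(1-\varepsilon)^3\gamma h^2k^2/4}+\frac8h\,e^{-(1-\varepsilon)^3\beta^\varepsilon(\log\beta)/4}+2^{2-\beta}\sum_{j\ge1}\frac{16}{j^2h^2}.$$
The last two terms tend to zero as $\beta\to\infty$, uniformly in $w_i$. Comparing the first sum with an integral yields, for large $\beta$,
$$hZ_i\le2h+\int_0^{w_i}e^{-(1-\varepsilon)^3\gamma t^2/4}dt\le2h+(1-\varepsilon)^{-3/2}J_i.\tag{2}$$

*Step 2: induction over coordinates.* We claim that for every shift $z$, every nonempty $A\subseteq\mathcal X\cap(z+h\mathbb Z^d)$ satisfies
$$|A|\le e^{\beta H(A)}\prod_iZ_i.\tag{3}$$
This is trivial for $d=0$. Otherwise, slice $A$ by its first coordinate. View the nonempty slices as sets $A^1,A^2,\dots\subset\mathbb R^{d-1}$, ordered by decreasing $H$. There are at most $1+w_1/h$ of them.

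Apply Lemma 1 to optimal states for the first $j$ slices, with the weights from Step 1. This gives $H(A)\ge H(A^j)+\eta_j$. By the induction hypothesis,
$$|A|=\sum_j|A^j|\le\sum_je^{\beta(H(A)-\eta_j)}\prod_{i\ge2}Z_i,$$
which proves (3).

*Step 3: the rank constraint.* Suppose $v_P\ge\delta$ on $A$, and let $\rho$ attain $H(A)$. Put $s=\alpha/(\alpha-1)=1+\varepsilon^{-1}\log\beta$. Hölder's inequality for Schatten norms gives
$$\delta\le\operatorname{tr}(P\rho)\le\|P\|_s\|\rho\|_\alpha\le\big(Me^{-H(A)}\big)^{1/s}.$$
Thus (3) implies $|A|\le M^\beta\delta^{-\beta s}\prod_iZ_i$. Integrate this bound over $z\in[0,h)^d$ and apply (2). ∎

We next convert the Gaussian integrals into a volume by exponential tilting.

**Lemma 3.** *Fix $\varepsilon\in(0,1/4]$ and let $d\ge d_0(\varepsilon)$. For every centred box $Y$ and $R>0$, there is $b\in[\varepsilon,1/2]$ with*
$$e^{bd}\int_Ye^{-bd|x|^2/R^2}dx\le e^{2\varepsilon d}\operatorname{vol}(Y\cap B_R).$$
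*In particular, if the shortest side of $Y$ divided by $R/\sqrt d$ tends to infinity, then $\operatorname{vol}(Y\cap B_R)=(2\pi eR^2/d)^{d/2}e^{o(d)}$.*

*Proof.* Rescale so that $R^2=d$. Under the density proportional to $e^{-b|x|^2}$ on $Y$, the coordinates are independent, with $\mathbb Ex_i^2\le1/(2b)$ and $\mathbb Ex_i^4\le3/(4b^2)$. Take the least $b\in[\varepsilon,1/2]$ with $\mathbb E|x|^2\le d$. Either $b=\varepsilon$ or $\mathbb E|x|^2=d$.

By Chebyshev's inequality, $|x|^2$ is within $\varepsilon d$ of its mean with probability at least $1/2$. In either case, this event implies $|x|^2\le(1+\varepsilon)d$ and $b|x|^2\ge(b-\varepsilon)d$. Therefore
$$\int_Ye^{-b|x|^2}dx\le2e^{-(b-\varepsilon)d}(1+\varepsilon)^{d/2}\operatorname{vol}(Y\cap B_R),$$
which gives the first claim.

For the second claim, each one-dimensional integral is $(1-o(1))\sqrt{\pi/b}$, and $e^b\sqrt{\pi/b}\ge\sqrt{2\pi e}$. Letting $\varepsilon\to0$ gives the lower bound. The upper bound is the volume of $B_R$. ∎

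*Proof of Theorem 3.* Fix $\varepsilon\le1/4$ and take $b$ from Lemma 3 with $Y=\mathcal X$ and $R^2=p$. Apply Lemma 2 with $\gamma=bd/p$, which tends to infinity. Then $\log\beta\sim\log(d/p)$, so $M^\beta=e^{bd+o(d)}$.

A2 gives $w_i\ge\sqrt\varepsilon/(K\sqrt\gamma)$, and hence $J_i\ge\sqrt\varepsilon/(2K\sqrt\gamma)$. The $i$th factor in Lemma 2 is therefore at most $(1+C\sqrt\varepsilon)J_i$. By Lemma 3, the volume is at most
$$e^{C\sqrt\varepsilon\,d+o(d)}\,\delta^{-d/(\varepsilon p)}\operatorname{vol}A_p.$$
Renaming $\varepsilon$ proves the inequality.

For the converse, set $m=p-\lceil p^{2/3}\rceil$ and $p'=p-2\lceil p^{2/3}\rceil$. By (1) and Chebyshev's inequality,
$$\sum_{|n|>m}\varphi_n(x)^2\le p^{-1/3}\qquad\text{for }x\in A_{p'}.\tag{4}$$
Since $A_{p'}\supseteq\sqrt{p'/p}\,A_p$, we have $\operatorname{vol}A_{p'}=e^{-o(d)}\operatorname{vol}A_p$. ∎

## C THE OPTIMAL VALUE

Two lemmas give the upper bound and two give the lower bound. We assemble them at the end of this section. The first controls adaptivity at a fixed point.

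**Lemma 4.** *For any policy, let $\mu$ be the final conditional mean and $P$ the random projection onto the vectors drawn. For every $x\in\mathbb R^d$, $q\ge1$ and $u\ge0$,*
$$\Pr\big(\mu(x)\ge\sqrt{C_0q}+u\big)\le e^{-u^2/2}\,\mathbb E\,v_P(x)^q.$$

*Proof.* Orthonormalize the vectors as they are drawn, obtaining $e_1,\dots,e_M$. For a redundant draw, put $e_t=0$ and supply an independent standard Gaussian as the answer. By sequential Gaussian conditioning, the answers $z_t$ are standard Gaussian given the past, and
$$\mu(x)=\sum_ta_tz_t,\qquad v_P(x)=\sum_ta_t^2\le1,\qquad a_t=\langle e_t,\varphi(x)\rangle.$$
Each $a_t$ is known before $z_t$ is drawn.

Adding independent Brownian bridges turns the $z_t$ into increments of a Brownian motion. Thus $\mu(x)$ is the endpoint of a continuous martingale with quadratic variation $v_P(x)$. By Doob's inequality and F5, it reaches $\sqrt{C_0q}$ with probability at most $\mathbb Ev_P(x)^q$. From that stopping time, the remaining quadratic variation is at most one. The exponential supermartingale bounds the conditional probability of a further rise of $u$ by $e^{-u^2/2}$. ∎

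The second lemma passes from integrated tail bounds to the value at the output.

**Lemma 5.** *Assume A1–A2. Put $r=L^{-1/2}$ and $\Omega=B_r\cap[-d^{-1/2},d^{-1/2}]^d$. Let $\hat x\in\mathcal X$ be measurable for a $\sigma$-field $\mathcal F$, let $\mu(x)=\mathbb E[f(x)\mid\mathcal F]$, and let $S$ be a deterministic set containing $\hat x+\Omega$. Suppose*
$$\int_S\Pr(\mu(x)\ge u_0+u)\,dx\le w\,e^{-u^2/2}\quad\text{for all }u\ge0,$$
*where $0\le u_0=o(\sqrt{d/L})$ and $\Gamma(w)\sim dL$. Then $\mathbb Ef(\hat x)\le\sqrt{\Gamma(w)+o(d)}$.*

*Proof.* Let $W,W'$ be uniform on $\Omega$, independent of each other and of everything else. Define
$$Z(x)=f(x)-\mathbb E_W\big[e^{|W|^2/2}f(x+W)\big].$$
Direct computation gives $\operatorname{Var}Z(x)=\mathbb Ee^{W\cdot W'}-1$. The set $\Omega$ is invariant under sign changes and permutations, and $|W\cdot W'|\le1$. Hence
$$\operatorname{Var}Z(x)=\mathbb E\cosh(W\cdot W')-1\le\mathbb E(W\cdot W')^2\le r^4/d.$$
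The $L^2$ increments of $Z$ are at most $3|x-y|$, and $\mathcal X\subseteq B_{\sqrt d\,e^d}$. So F1 gives $\mathbb E\sup_{\mathcal X}Z\le Cr^2\sqrt d$. Conditioning on $\mathcal F$, we obtain
$$\mathbb Ef(\hat x)\le e^{r^2/2}\,\mathbb E\,\mu(\hat x+W)_++C\sqrt d/L.\tag{5}$$

Given $\mathcal F$, the point $\hat x+W$ has density at most $1/\operatorname{vol}\Omega$ on $S$. Therefore
$$\Pr(\mu(\hat x+W)\ge u_0+u)\le\frac{w}{\operatorname{vol}\Omega}\,e^{-u^2/2}.$$
Lemma 3 gives $2\log(w/\operatorname{vol}\Omega)=\Gamma(w)-d+o(d)$. Integrating the tail,
$$\mathbb E\,\mu(\hat x+W)_+\le\sqrt{\Gamma(w)-d+o(d)}+u_0+2.$$

Since $r^2\Gamma(w)=d+o(d)$, we have $e^{r^2}(\Gamma(w)-d)=\Gamma(w)+o(d)$. The remaining terms in (5) are $o(\sqrt{d/L})$, so they change the square by $o(d)$. ∎

For the lower bound we first estimate the chance of a high peak in a small cube. The argument uses the harmonic mean formula (see Aldous, 1989).

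**Lemma 6.** *Assume A1 and fix $\varepsilon\in(0,1/4]$. Let $Q$ be a cube of side $L^3/\sqrt d$, and let $u\sim\sqrt{dL}$. For large $d$,*
$$\Pr\big(\max_Qf\ge u\big)\ge\operatorname{vol}(Q)\Big(\frac{u^2}{2\pi}\Big)^{d/2}e^{-u^2/2-2\varepsilon d}.$$

*Proof.* Let $U=\operatorname{vol}\{x\in Q:f(x)>u\}$, and define
$$E_x=\{u<f(x)\le u+1/u,\ |\nabla f(x)|\le\varepsilon\sqrt d\}.$$
By continuity, $U>0$ on $E_x$. Fubini's theorem gives
$$\Pr(U>0)\ge\int_Q\mathbb E[\mathbf 1_{E_x}/U]\,dx.\tag{6}$$

Condition on values $f(x)=u+s$ and $\nabla f(x)=g$ allowed by $E_x$. For $z\neq0$, put $y=e^{|z|^2/2}-1\ge|z|^2/2$. Then $e^{|z|^2/2}f(x+z)$ is Gaussian with mean $u+s+g\cdot z$ and variance
$$e^{|z|^2}-1-|z|^2=y^2+2(y-\log(1+y))\le2y^2.$$
Suppose $s+g\cdot z\le(1-\varepsilon)u|z|^2/2$. Then $f(x+z)>u$ requires a deviation of at least $\varepsilon uy$, which has probability at most $e^{-\varepsilon^2u^2/4}$. Completing the square shows that all other $z$ lie in a ball of radius
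$$r_0=\frac{\sqrt{\varepsilon^2d+2}}{(1-\varepsilon)u}.$$
The conditional mean of $U$ is therefore at most
$$\operatorname{vol}B_{r_0}+\operatorname{vol}(Q)\,e^{-\varepsilon^2u^2/4}\le2\operatorname{vol}B_{r_0}.$$
The last step uses $\operatorname{vol}B_{r_0}\ge(r_0/\sqrt d)^d$ and $r_0\ge\varepsilon/(2\sqrt L)\ge L^3e^{-\varepsilon^2L/5}$ for large $d$.

The value and the gradient at $x$ are independent standard Gaussians, so
$$\Pr(E_x)\ge\frac cu\,e^{-u^2/2}\,(2\pi)^{-d/2}e^{-\varepsilon^2d/2}\operatorname{vol}B_{\varepsilon\sqrt d}.$$
Also $\operatorname{vol}B_{\varepsilon\sqrt d}/\operatorname{vol}B_{r_0}\ge((1-\varepsilon)u)^de^{-1/\varepsilon^2}$. Apply conditional Jensen's inequality to $1/U$ in (6). The claim follows because $\log u=o(d)$ and $(1-\varepsilon)e^{-\varepsilon^2/2}>e^{-2\varepsilon}$. ∎

We now pack nearly independent copies of $Q$ into a convex body, losing only a factor $e^{o(d)}$ in volume.

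**Lemma 7.** *Assume A1. Let $A$ be compact and convex, with $[-c\sqrt{p/d},c\sqrt{p/d}]^d\subseteq A\subseteq B_{C\sqrt p}$ for constants $c,C>0$. Then $\mathbb E\max_Af\ge\sqrt{\Gamma(\operatorname{vol}A)-o(d)}$.*

*Proof.* Tile space by cubes of side $(L^3+L^2)/\sqrt d$, indexed by $\mathbb Z^d$, and centre a copy of $Q$ in each tile. Put $\theta=2L^3/(c\sqrt p)$, which tends to zero. By convexity, every tile meeting $(1-\theta)A$ lies in $A$. So $A$ contains at least $e^{-o(d)}\operatorname{vol}A/\operatorname{vol}Q$ tiles.

The number of $z\in\mathbb Z^d$ with $|z|^2<d/L^2$ is at most
$$e^{d/L}\Big(\sum_{k\in\mathbb Z}e^{-Lk^2}\Big)^d=e^{o(d)}.$$
Greedy selection therefore leaves $N\ge e^{-o(d)}\operatorname{vol}A/\operatorname{vol}Q$ tiles whose indices are at least $\sqrt d/L$ apart. Copies of $Q$ whose indices differ by $z$ are at distance at least $L^2|z|/\sqrt d$. The selected copies are thus at least $L$ apart, and correlations between them are at most $\kappa=e^{-L^2/2}$.

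Compare $f$ with independent copies of $\sqrt{1-\kappa}\,f$ on these cubes. By F2,
$$\mathbb E\max_Af\ge\sqrt{1-\kappa}\ \mathbb E\max_{j\le N}S_j,$$
where the $S_j$ are independent copies of $\max_Qf$.

Take $u^2=\Gamma(\operatorname{vol}A)-6\varepsilon d$, so that $u^2\sim dL$. Lemma 6 gives $N\Pr(S_1\ge u)\ge e^{\varepsilon d-o(d)}$. Hence $\max_jS_j\ge u$ with probability tending to one, and F3 gives $\mathbb E\max_jS_j\ge u-1$ for large $d$. Finally, $\kappa u^2=o(d)$ and $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 2.*

*Upper bound.* Let $\mathcal X'=(1+2K/\sqrt p)\mathcal X$. It contains $\mathcal X+\Omega$, and $\operatorname{vol}(\mathcal X'\cap B_{\sqrt p})\le e^{o(d)}\operatorname{vol}A_p$. Apply Theorem 3 to $\mathcal X'$ and set $q=2C_\varepsilon d/p$. For large $d$ and every $P$ of rank at most $M$,
$$\int_{\mathcal X'}v_P^q=\int_0^1q\delta^{q-1}\operatorname{vol}\{x\in\mathcal X':v_P(x)\ge\delta\}\,d\delta\le e^{2\varepsilon d}\operatorname{vol}A_p.$$
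Integrating Lemma 4 over $\mathcal X'$ verifies the hypothesis of Lemma 5, with
$$w=e^{2\varepsilon d}\operatorname{vol}A_p,\qquad u_0=\sqrt{C_0q}=o(\sqrt{d/L}).$$
All bounds are uniform over policies, so $V_M^2\le\Gamma(\operatorname{vol}A_p)+4\varepsilon d+o(d)$. Let $\varepsilon\to0$.

*Lower bound.* Suppose that preselected observations leave conditional variance at most $4p^{-1/6}$ throughout $A_{p'}$, and let $\mu$ be the conditional mean. The residual $f-\mu$ has $L^2$ increments at most $|x-y|$. By F1, the maximizer of $\mu$ satisfies
$$\mathbb Ef(\hat x)=\mathbb E\max_{\mathcal X}\mu\ge\mathbb E\max_{A_{p'}}f-Cp^{-1/12}\sqrt{dL}.$$
By Lemma 7, the square of the right side is at least $\Gamma(\operatorname{vol}A_p)-o(d)$. Algorithm 1 meets the variance condition by (4).

For noisy evaluations we use the information gain argument of Srinivas et al. (2010) and Vakili et al. (2021). Choose each point to maximize the current posterior variance over $A_{p'}$. These choices do not depend on the observed values. If $\sigma^2\le1$ is the final maximal variance and $G$ the Gram matrix, the chain rule gives
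$$M\log(1+\sigma^2)\le\log\det(I+G).$$
Split $G=G_1+G_2$ into features of degree at most $m$ and above $m$. Then $\operatorname{tr}G_1\le M$, and $\operatorname{tr}G_2\le Mp^{-1/3}$ by (4). Moreover,
$$\operatorname{rank}G_1\le\binom{d+m}m\le2^{m-p}M\le Mp^{-1/3}.$$
Since $\log(1+\lambda)\le\sqrt\lambda$,
$$\log\det(I+G)\le\sqrt{\operatorname{rank}G_1\cdot\operatorname{tr}G_1}+\operatorname{tr}G_2\le2Mp^{-1/6}.$$
Hence $\sigma^2\le2\log(1+\sigma^2)\le4p^{-1/6}$, as required.

*Posteriors.* Let $X$ be the data locations and $\zeta$ an independent copy of the noise vector. By Matheron's rule (see Wilson et al., 2020), the centred posterior sample has the law of $g=f-\bar f$, where $\bar f=\mathbb E[f\mid f(X)+\zeta]$ is independent of $g$.

A linear draw from $g$ is one draw from $f$ plus a linear function of $\zeta$. Placing $\zeta$ in the seed therefore turns a policy for $g$ into a policy for $f$ with the same budget. Its output is independent of $\bar f$, so $\mathbb Eg(\hat x)=\mathbb Ef(\hat x)\le V_M$. ∎

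## D THE THRESHOLD AND THE ONE-GRADIENT BOUND

*Proof of Theorem 1.* Take $p=\lfloor(1-\varepsilon/2)\Lambda\rfloor$ in part 1 and $p=\lfloor(1+\varepsilon/2)\Lambda\rfloor$ in part 2. For large $d$, the budget is at most $\binom{d+p}p$ in part 1 and at least $\binom{d+p}p$ in part 2. All lengthscales are of order $\sqrt{d/p}$, so A2 holds with a suitable constant.

We first compute $V_\infty$. Lemma 7 applies to $A=\mathcal X$. Lemma 5 applies to a maximizer of $f$, with $\mu=f$, $u_0=0$ and $w=\operatorname{vol}\mathcal X'$. Together they give
$$V_\infty^2=\Gamma(\operatorname{vol}\mathcal X)+o(d)\sim dL.\tag{7}$$
For $x$ uniform on $\mathcal X$, the quantity $|x|^2$ has mean $\Lambda$ and is a sum of $d$ independent terms of size $O(\Lambda/d)$. Hoeffding's inequality gives $c_1=c_1(\varepsilon,K)>0$ such that, for large $d$,
$$\Pr\big(\big||x|^2-\Lambda\big|\ge\varepsilon\Lambda/8\big)\le e^{-c_1d}.\tag{8}$$

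*Part 1.* By (8), $\operatorname{vol}A_p\le e^{-c_1d}\operatorname{vol}\mathcal X$. Theorem 2 and (7) give $V_\infty^2-V_M^2\ge2c_1d-o(d)$. Divide by $V_\infty+V_M\le(2+o(1))\sqrt{dL}$.

*Part 2.* Split $\mathcal X$ into closed sets $\mathcal X_{\rm in}$ and $\mathcal X_{\rm out}$ along the sphere $|x|^2=(1+\varepsilon/4)\Lambda$. Shrinking $\mathcal X_{\rm out}+\Omega$ by the factor that maps $\mathcal X'$ to $\mathcal X$ places it inside the event in (8). Its volume is therefore at most $w=e^{-c_1d/2}\operatorname{vol}\mathcal X$.

Apply Lemma 5 to a maximizer of $f$ over $\mathcal X_{\rm out}$. With (7), this gives
$$\mathbb E\max_{\mathcal X_{\rm out}}f\le V_\infty-\Delta,\qquad\Delta=c\sqrt{d/L}.$$
By F3, applied to this maximum and to $\max_{\mathcal X}f$, the global maximum is attained in $\mathcal X_{\rm out}$ with probability at most $2e^{-\Delta^2/8}$. The Cauchy–Schwarz inequality and $L\le\log d$ then yield
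$$V_\infty-\mathbb E\max_{\mathcal X_{\rm in}}f\le\big\|\max_{\mathcal X}f-f(0)\big\|_{L^2}\sqrt2\,e^{-\Delta^2/16}\le C\sqrt{dL}\,e^{-\Delta^2/16}=o(1).$$

On $\mathcal X_{\rm in}$, equation (1) and the Poisson Chernoff bound show that Algorithm 1 leaves variance at most $e^{-c\Lambda}$. By F1, the expected supremum of its residual there is at most $\sqrt d\,e^{-c'\Lambda}$. Consequently,
$$\mathbb Ef(\hat x)\ge\mathbb E\max_{\mathcal X_{\rm in}}\mu\ge V_\infty-\sqrt d\,e^{-c'\Lambda}-o(1).\qquad∎$$

*Proof of Proposition 1.* Given $g=\nabla f(x_0)$, the conditional mean at $x_0+z$ is $e^{-|z|^2/2}g\cdot z\le|g|/\sqrt e$. Given $g$ and the seed, the residuals at the candidates are centred Gaussians of variance at most one. Hence
$$G_M\le\sqrt{d/e}+\sqrt{2\log M}=(1+o(1))\sqrt{d/e}.$$

For the converse, take $x_0=0$. Clip each $g_i$ to $[-\sqrt p/(2K),\sqrt p/(2K)]$ and divide by $\sqrt d$ to obtain $z_i$. The point $z$ lies in $\mathcal X$ and has the coordinate signs of $g$, so it belongs to the ACTS cone. Since $p\to\infty$, both $|z|^2$ and $g\cdot z/\sqrt d$ tend to one in probability. The conditional mean at $z$ is nonnegative, so Fatou's lemma gives $\mathbb Ef(z)\ge(1-o(1))\sqrt{d/e}$.

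Theorem 2 gives $V_M\sim\sqrt{d\log p}$, and the ratio follows. ∎
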